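# A Complexity Dichotomy for Nonlinear Multicommodity Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which convex arc costs allow a multicommodity flow problem to be solved about as fast as a single-commodity one. Fix the number of commodities and a convex semialgebraic function $Z$ of the commodity flows on an arc. Each of the $m$ arcs may carry a nonnegative multiple of $Z$, a linear cost, and bounds on the individual commodities. The data are polynomially bounded, and inverse-polynomial errors are allowed in the cost and the constraints. The complexity is decided by one inequality, the *Jacobi condition*. For a smooth cost on a box, it says that the Hessian dominates a fixed positive multiple of its diagonal. If the condition holds, a deterministic dual method solves the problem in $m^{1+o(1)}$ operations. If it fails, general linear programming reduces to the problem in nearly linear time. We also show that dropping the coupling capacity constraints does not remove the difficulty. With three origin–destination pairs, no capacities, and half the squared total flow as the cost of every arc, the problem is already as hard as linear programming.

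**Keywords:** nonlinear multicommodity flow; decomposition; almost-linear time; linear programming; traffic equilibrium

## 1. INTRODUCTION

We study the following problem, denoted by $\mathrm{Flow}(Z)$:

$$\min \sum_{a=1}^m \big[w_aZ(f_a)+t_a\cdot f_a\big], \tag{1a}$$

subject to

$$Ef^k=b^k,\quad k=1,\dots,K, \tag{1b}$$

$$l_a\le f_a\le u_a,\quad a=1,\dots,m. \tag{1c}$$

Here $E$ is the node–arc incidence matrix of a connected directed multigraph with $m$ arcs, with $+1$ at tails and $-1$ at heads. The vector $f^k$ is the flow of commodity $k$, and $f_a=(f_a^1,\dots,f_a^K)$ lists the flows on arc $a$. The weights $w_a$ are nonnegative, and the term in $Z$ is absent when $w_a=0$. The function $Z$ may take the value $+\infty$, so it can express nonnegativity or a shared capacity. It is the only link between the commodities.

Lin and Lin [16] considered costs that depend on the total arc flow, together with shared capacities. Their outer, projected Jacobi iteration replaces the Hessian by its diagonal. Their inner, dual iteration splits into one sparse linear system per commodity and one small projection per arc. They identified the coupling capacity constraints as the main obstacle to an efficient Newton-type method. Behind their work lies a general question: *for which couplings can a problem with several commodities be solved at essentially the cost of the separate single-commodity problems?*

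Individual cases are now understood. Single-commodity problems with linear costs, or with suitable convex costs, take almost-linear time [7]. Capacitated two-commodity flow is as hard as linear programming, by work of Itai [13] and Ding, Kyng, and Zhang [10]. Kyng and Zhang [15] proved the analogous result for the associated linear systems. Chen and Ye [8] found a tractable family: undirected flows with arc cost $(\sum_k|f_a^k|^q)^p$, where $1<q\le2\le p$. Other algorithms either depend polynomially on the inverse accuracy [6] or take superlinear time [4, 9]. We know of no criterion that separates the two kinds of cost. Nor do we know of an earlier reduction from linear programming to the uncapacitated traffic assignment problem [1] with a fixed arc cost.

This paper gives the criterion, and it is the quality of the diagonal approximation used in [16]. We prove three results.

- For costs that satisfy the Jacobi condition of Section 2 and mild boundedness assumptions, polynomially bounded instances can be solved to inverse-polynomial accuracy in $m^{1+o(1)}$ operations (Theorem 1). The costs need not be smooth or semialgebraic.
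- For every semialgebraic $Z$ that violates the condition, $\mathrm{Flow}(Z)$ is as hard as linear programming. This gives the dichotomy (Theorem 2).
- Three-commodity traffic assignment, with no capacities and the same cost on all arcs, is as hard as linear programming for every nonaffine, twice continuously differentiable convex cost (Theorem 3). This includes the objective used in the experiments of [16].

The algorithm combines the entropic barrier of Bubeck and Eldan [5] with the $\ell_1$ step analysis of [7], in the dual form and with the data structure of van den Brand et al. [3]. Encoding linear equations by equal flows goes back to [10, 13], and our encoding by partitions is related to that of Průša and Werner [19]. What is new is the criterion, the proof that it permits one commodity to be adjusted at a time, and the proof that *every* semialgebraic violation of it produces an equal-flow constraint.

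**Assumptions**

1. The number $K\ge2$ is fixed. A *cost* is a closed convex function $\mathbb R^K\to\mathbb R\cup\{+\infty\}$ whose domain has nonempty interior. It is *semialgebraic* if its epigraph is a Boolean combination of polynomial inequalities with integer coefficients. Hidden constants may depend on $K$ and $Z$.
2. An instance comes with an integer $U\ge2$. Its data are multiples of $1/U$ of absolute value at most $U$, and its optimal value OPT is at most $U$. A *solution* violates each constraint in (1b) and (1c) by at most $1/U$ and costs at most $\mathrm{OPT}+1/U$. Greater accuracy is requested by replacing $U$ with a multiple.
3. Running times count arithmetic operations, comparisons, and evaluations of costs.

We use the following form of linear programming. The input is an integer matrix $A$ with $N$ nonzero entries and no zero row or column, an integer vector $\beta$, and a bound $W\ge2$ on the absolute values of all entries. The system $A\xi=\beta$ is promised to have a solution in the unit cube. The task is to find $\xi$ in the cube with $\|A\xi-\beta\|_\infty\le1/W$. Approximate optimization over a bounded polytope reduces to this task by scaling, slack variables, and bisection.

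A flow problem is *LP-hard* if this task reduces, in time $N\,\mathrm{polylog}(NW)$, to one instance with $N\le m=O(N\log W)$ and $U=(NW)^{O(1)}$. An almost-linear algorithm for its polynomially bounded instances would then solve all such linear programs with $W=N^{O(1)}$ in time $N^{1+o(1)}$. No such algorithm is known.

## 2. THE JACOBI CONDITION

Let $e_k$ be the $k$th unit vector. A cost $Z$ satisfies the *Jacobi condition* if, for some $\rho\in(0,1]$,

$$Z(x+\rho h_ke_k)+Z(x-\rho h_ke_k)\le Z(x+h)+Z(x-h)\qquad\text{for all }x,h\in\mathbb R^K\text{ and all }k. \tag{2}$$

Linear functions and indicator functions of boxes satisfy (2). For fixed $\rho$, the condition is preserved by sums, positive multiples, and pointwise limits. For semialgebraic $Z$ it is a first-order statement about the reals, and hence is decidable.

**Lemma 1.** *Suppose that the interior of $\operatorname{dom}Z$ is a product of open intervals, on which $Z$ is twice continuously differentiable. If*

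$$\nabla^2Z\succeq\theta\operatorname{diag}(\nabla^2Z) \tag{3}$$

*there for some $\theta\in(0,1]$, then (2) holds with $\rho=\sqrt\theta$. Conversely, (2) implies (3) with $\theta=\rho^2/K$.*

*Proof.* Put $h'=\rho h_ke_k$, and suppose first that $x\pm h$ are interior points. Then so are $x\pm h'$. Integrate the mixed second derivative of $Z$ over the parallelogram with these four vertices. This gives

$$Z(x+h)+Z(x-h)-Z(x+h')-Z(x-h')=\frac14\iint_{[-1,1]^2}\big(h^THh-h'^THh'\big)\,ds\,ds',$$

where $H$ is the Hessian at $x+s(h+h')/2+s'(h-h')/2$. The integrand is nonnegative by (3).

If $x\pm h$ merely belong to the domain, shrink the four points toward an interior point and pass to the limit. Convexity controls the right side of (2), and closedness controls the left side.

For the converse, let $h$ tend to zero along a ray in (2). We obtain $h^THh\ge\rho^2H_{kk}h_k^2$, which we average over $k$. ∎

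## 3. THE SMOOTHED DUAL METHOD

### 3.1. Preliminaries

Sections 3 and 4 treat the more general problem

$$\mathrm{OPT}=\min\Big\{\sum_a c_a(f_a):Ef^k=b^k\text{ for all }k\Big\}. \tag{4}$$

We assume that $U=m^{O(1)}$, that $\mathrm{OPT}\le U$, and that $b$ is as in Assumption 2. Each cost $c_a$ is assumed to be *$U$-bounded*: its domain lies in $[-U,U]^K$, and we know a cube of half-side $1/U$ on which $|c_a|\le U$. Convexity along lines through the center of this cube gives $c_a\ge-5U^3$ everywhere.

As in [16], we dualize only flow conservation. For node potentials $y=(y^1,\dots,y^K)$, let $p_a\in\mathbb R^K$ be the potential at the tail of $a$ minus that at its head. Put $M=14m^2U^5$, let $c_a^*$ be the convex conjugate of $c_a$, and define

$$D_0(y)=\sum_a\Big[c_a^*(p_a)+\frac{|p_a|^2}{2M}\Big]-b\cdot y,\qquad P(x,r)=\sum_a\Big[c_a(x_a)+\frac M2|r_a|^2\Big].$$

If $x+r$ satisfies flow conservation, then $b\cdot y=\sum_ap_a\cdot(x_a+r_a)$. Therefore

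$$P(x,r)+D_0(y)=\sum_a\big[c_a(x_a)+c_a^*(p_a)-p_a\cdot x_a\big]+\frac M2\sum_a\Big|r_a-\frac{p_a}M\Big|^2\ \ge 0. \tag{5}$$

Taking $x$ optimal and $r=0$ gives

$$D_0(y)\ge-\mathrm{OPT}+\frac{\|p\|_2^2}{2M}. \tag{6}$$

We use two known facts about log-concave densities. Write $\|v\|_H=(v^THv)^{1/2}$.

**Fact 1** (envelope bounds for isotropic densities [14, 17]). *There is an integer $C_0=C_0(K)\ge1$ with the following property. Let $V$ be a cost with bounded domain. Let $z$ and $\Gamma$ be the mean and covariance of the density proportional to $e^{-V}$. Then*

$$V(x)-\min V\le C_0\quad\text{if }\|x-z\|_{\Gamma^{-1}}\le1/C_0,$$

$$V(x)-\min V\ge\|x-z\|_{\Gamma^{-1}}/C_0-C_0\quad\text{for all }x.$$

**Fact 2** [5]. *A centered log-concave real random variable $X$ satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$. Consequently, the logarithm of the Laplace transform of a compactly supported log-concave density is self-concordant.*

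### 3.2. Smoothing on a Single Arc

Fix a $U$-bounded cost $c$ and a parameter $\mu>0$. Put $\lambda=\mu/M$ and

$$\Psi(q)=\log\int e^{\,q\cdot x-c(x)/\mu}\,dx+\frac\lambda2|q|^2.$$

Let $z(q)$ and $\Gamma(q)$ be the mean and covariance of the density proportional to the integrand. Then

$$g:=\nabla\Psi=z+\lambda q,\qquad\nabla^2\Psi=\Gamma+\lambda I.$$

Write $s_k=\Gamma_{kk}^{1/2}$ and $\sigma_k=(s_k^2+\lambda)^{1/2}$. The mean $z$ will take the place of the arc projection in [16]. The smoothed dual function is

$$D_\mu(y)=\mu\sum_a\Psi_a(q_a)-b\cdot y,\qquad q_a=p_a/\mu.$$

**Lemma 2.** *For every $p\in\mathbb R^K$,*

$$\Big|\mu\Psi(p/\mu)-c^*(p)-\frac{|p|^2}{2M}\Big|=O\big(\mu\log(U+1/\mu+|p|)\big).$$

*Proof.* We must bound $\big|\log\int e^{-\Delta/\mu}\big|$, where $\Delta(x)=c(x)+c^*(p)-p\cdot x\ge0$. The integral is at most $(2U)^K$.

On the known cube, $\Delta\le B:=6U^3+2U\|p\|_1$. Shrink this cube toward a zero of $\Delta$ by the factor $\mu/(\mu+B)$. By convexity, $\Delta\le\mu$ on the resulting cube. The integral is therefore at least $e^{-1}\big(2\mu/(U(\mu+B))\big)^K$. ∎

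**Lemma 3.** *If $\ell:=\sum_k\sigma_k(q)|v_k|\le1/2$, then*

$$\tfrac12\sigma_k(q)\le\sigma_k(q+v)\le2\sigma_k(q),\qquad|g_k(q+v)-g_k(q)|\le4\ell\,\sigma_k(q),$$

$$\Psi(q+v)\le\Psi(q)+g(q)\cdot v+2\ell^2.$$

*Proof.* The triangle inequality gives $\|v\|_{\nabla^2\Psi(q)}\le\ell$. The function $\Psi$ is self-concordant by Fact 2. Hence its Hessian on the segment from $q$ to $q+v$ lies between $\frac14\nabla^2\Psi(q)$ and $4\nabla^2\Psi(q)$ [18, Theorem 2.1.1]. The first claim follows at once, and the others follow by integration and the Cauchy–Schwarz inequality. ∎

The required moments can be computed locally, as we prove in the Appendix.

**Lemma 4.** *Suppose that $|q|$, $\mu$, and $1/\mu$ are at most $m^{O(1)}$, and let $0<\eta<1/2$. In $(\eta^{-1}\log m)^{O(1)}$ operations, we can compute $\hat z$ and $\hat s$ with $|\hat z_k-z_k|\le\eta s_k$ and $s_k\le\hat s_k\le2s_k$ for all $k$.*

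### 3.3. Commodity Decomposition

The next lemma is the only place where the algorithm uses the Jacobi condition. It shows that the commodities can be corrected independently, each by a fixed fraction of its standard deviation.

**Lemma 5.** *Suppose that $c$ satisfies (2). Put $\gamma=\rho/(KC_0)$ and $p=\mu q$. If $|x_k-z_k(q)|\le\gamma s_k(q)$ for every $k$, then*

$$c(x)+c^*(p)-p\cdot x\le2C_0\mu.$$

*Proof.* The function $V(x)=\big(c(x)+c^*(p)-p\cdot x\big)/\mu$ satisfies (2) and has minimum zero. Fix $k$, and let $h=\Gamma e_k/(C_0s_k)$. Then $\|h\|_{\Gamma^{-1}}=1/C_0$ and $h_k=s_k/C_0$.

Fact 1 gives $V(z\pm h)\le C_0$. Since $V\ge0$, condition (2) yields

$$V\big(z\pm\rho s_ke_k/C_0\big)\le2C_0.$$

As $k$ varies, the convex hull of these $2K$ points contains the stated box. ∎

We adjust the potentials of one commodity at a time, using the following result. Here $\partial S$ is the set of edges with exactly one end in $S$.

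**Fact 3** [3, Section 5]. *There are $\alpha=m^{o(1)}$, with $\alpha\ge1$, and a deterministic data structure with the following properties. It holds an $m$-edge graph with positive capacities $u$ of polynomially bounded ratio, a node vector $\chi$ of sum zero, node potentials, and a threshold $\eta\in(0,1)$.*

- *An update replaces an edge by a copy with a new capacity, or transfers an amount of $\chi$ between two nodes.*
- *It maintains an implicit node set $S$, the number $\chi(S)$, and a number $\bar u\ge u(\partial S)$, such that*
$$\frac{\chi(S)}{\bar u}\le\frac1\alpha\min_{S'}\frac{\chi(S')}{u(\partial S')}.$$
- *A move raises the potentials on $S$ by a prescribed amount of at most $1/\bar u$. It then reports every edge whose potential difference, multiplied by its capacity, has changed by at least $\eta$ since that edge was inserted or last reported.*

*Initialization and $T$ updates and moves take $(m+T)m^{o(1)}/\eta$ time, including the reports. A potential can be read in amortized time $m^{o(1)}$.*

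## 4. THE COMPLETE ALGORITHM

Suppose that all $c_a$ satisfy (2) with the same fixed $\rho$. Set

$$\kappa=\frac{\gamma}{21\alpha},\qquad\eta=\frac{\kappa}{20K},\qquad\tau=\frac\kappa{32},\qquad C_1=2C_0+\frac K2.$$

To *refresh* arc $a$ is to record its present value $\bar q_a=q_a$ and compute, by Lemma 4, numbers satisfying

$$\sigma_a^k(\bar q_a)\le\hat u_a^k\le2\sigma_a^k(\bar q_a),\qquad|\hat g_a^k-g_a^k(\bar q_a)|\le\eta\hat u_a^k\qquad(k=1,\dots,K).$$

Since $\sigma_a^k\ge\sqrt\lambda$, these numbers can be taken to be multiples of a common inverse-polynomial unit that divides $1/U$.

STEP 1. Set $y=0$ and $\mu=U^3$.

STEP 2. Begin a *stage* by refreshing every arc and building $K$ copies of the structure in Fact 3. Copy $k$ has potentials $y^k/\mu$, capacities $\hat u^k$, node vector $E\hat g^k-b^k$, and threshold $\eta/2$.

STEP 3. If some copy $k$ has $\chi(S)\le-\kappa\bar u$, make a move of size $\tau/\bar u$ in that copy. Otherwise, go to Step 5.

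STEP 4. For each reported arc $a$, test whether $\hat u_a^k|q_a^k-\bar q_a^k|\ge\eta/2$. If so, refresh the arc and update it in all $K$ copies. Return to Step 3.

STEP 5. If $C_1m\mu>1/U$, halve $\mu$, keep $y$, and return to Step 2.

STEP 6. For each $k$, use a maximum-flow computation to find $f^k$ with $Ef^k=b^k$ and $|f_a^k-\hat g_a^k|\le2\alpha\kappa\hat u_a^k$ on every arc. Compute $\hat z_a$ and $\hat s_a$ at the current $q_a$, with accuracy $\eta$. Output $x$, where $x_a^k$ is the point of the interval $\hat z_a^k\pm10\alpha\kappa\hat s_a^k$ nearest to $f_a^k-\lambda q_a^k$.

Whenever Step 3 is entered, $\hat u_a^k|q_a^k-\bar q_a^k|\le\eta$ for all $a$ and $k$. Indeed, this quantity is below $\eta/2$ after a report has been processed, and it changes by less than $\eta/2$ without another report. Lemma 3, with $\ell\le K\eta$, now gives the following bounds at the current point:

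$$\tfrac14\hat u_a^k\le\sigma_a^k\le2\hat u_a^k,\qquad|\hat g_a^k-g_a^k|\le5K\eta\,\hat u_a^k=\tfrac14\kappa\hat u_a^k. \tag{7}$$

**Lemma 6.** *Each move lowers $D_\mu$ by at least $\mu\kappa^2/64$. In a stage with $T$ moves, Step 4 performs at most $2KT$ refreshes.*

*Proof.* Let $v_a$ be the change in $q_a^k$ during a move. Then $\sum_a\hat u_a^k|v_a|\le\tau$.

The first-order change in $D_\mu/\mu$, evaluated with $\hat g$, is at most $-\kappa\tau$. By (7), replacing $\hat g$ with $g$ adds at most $\kappa\tau/4$. By Lemma 3, the second-order terms add at most

$$2\sum_a(\sigma_a^k|v_a|)^2\le8\tau^2=\kappa\tau/4.$$

The net change is thus at most $-\kappa\tau/2=-\kappa^2/64$.

Each refresh accounts for at least $\eta/2$ of the total weighted movement, which is at most $T\tau$. Finally, $2\tau/\eta\le2K$. ∎

**Lemma 7.** *Whenever Step 5 is reached, Step 6 can be carried out. Its output $x$, with $r=f-x$, satisfies $P(x,r)+D_0(y)\le C_1m\mu$.*

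*Proof.* No copy offers a move. Applying Fact 3 to a node set and its complement shows that, for every $S$ and $k$,

$$|(E\hat g^k-b^k)(S)|\le\alpha\kappa\,\hat u^k(\partial S).$$

By the max-flow min-cut theorem, the imbalance can be routed with undirected capacities $\alpha\kappa\hat u^k$. The factor 2 in Step 6 allows these capacities to be rounded to a common unit.

Fix an arc and omit its index. By (7),

$$|f^k-\lambda q^k-z^k|=|f^k-g^k|\le9\alpha\kappa\sigma^k\le9\alpha\kappa\big(s^k+\sqrt\lambda\big).$$

The interval used in Step 6 contains $z^k\pm9\alpha\kappa s^k$ and lies within $z^k\pm21\alpha\kappa s^k=z^k\pm\gamma s^k$. Hence Lemma 5 applies to $x$, and $|r^k-\lambda q^k|\le\sqrt\lambda$.

Since $\lambda q=p/M$, this arc contributes at most $2C_0\mu+MK\lambda/2=C_1\mu$ to (5). ∎

**Theorem 1.** *Fix $K$ and $\rho$. Suppose that the costs in (4) satisfy (2) and the assumptions of Section 3.1. In $m^{1+o(1)}$ operations, the algorithm deterministically finds $x$ with*

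$$\sum_ac_a(x_a)\le\mathrm{OPT}+1/U,\qquad\|Ex^k-b^k\|_\infty\le1/U\quad(k=1,\dots,K).$$

*Proof.* There are $O(\log m)$ stages, and each begins with

$$D_0(y)\le\inf D_0+O(m\mu). \tag{8}$$

For the first stage, this follows from $D_0(0)\le5mU^3$ and (6). For later stages, it follows from Lemma 7, because $P(x,r)\ge-\inf D_0$ by (5).

By (6) and (8), $\|p\|_2\le m^{O(1)}$ at the start of a stage. Lemma 2 then gives $D_\mu(y)\le m^{O(1)}$. During the stage, $D_\mu$ decreases, while

$$D_\mu(y)\ge-U+\frac{\|p\|_2^2}{2M}-O\big(m\mu\log(m+\|p\|_2)\big).$$

Thus $\|p\|_2\le m^{O(1)}$ throughout, with an exponent independent of the stage. In particular, Lemma 4 applies, and $|D_\mu-D_0|=O(m\mu\log m)$ at every iterate.

By (8), the total decrease of $D_\mu$ in a stage is $O(m\mu\log m)$. Lemma 6 therefore bounds the numbers of moves and refreshes by $O(m\kappa^{-2}\log m)=m^{1+o(1)}$. Each refresh takes $m^{o(1)}$ operations. The capacities lie between $\sqrt\lambda$ and $2\sqrt{U^2+\lambda}$, so Fact 3 applies. The final maximum flows take $m^{1+o(1)}$ time deterministically [3].

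At termination, Lemma 7 and (6) give $P(x,r)\le\mathrm{OPT}+1/U$, which proves the cost bound. Since $c_a\ge-5U^3$, it also gives

$$\|r\|_2^2\le14mU^3/M=1/(mU^2).$$

Hence $\|Ex^k-b^k\|_\infty=\|Er^k\|_\infty\le\sqrt m\,\|r\|_2\le1/U$. ∎

## 5. REDUCTIONS FROM LINEAR PROGRAMMING

### 5.1. A Normal Form

We first remove the coefficients. A *unit system* consists of equations

$$\sum_{o\in e}\omega_o\,\xi[o]=\beta_e,\qquad\omega_o\in\{-1,1\},\quad\beta_e\in\{0,1\}, \tag{9}$$

in variables restricted to $[0,1]$. Here $o$ ranges over the *occurrences* in equation $e$, and $\xi[o]$ is the variable occurring at $o$. Repetitions are allowed. Order the occurrences of each variable cyclically, and let $o'$ be the successor of $o$.

**Lemma 8.** *In $O(N\log W)$ operations, a linear program can be converted into a feasible unit system with $n$ occurrences, where $N\le n=O(N\log W)$. Any point of the unit cube that satisfies this system to within $\eta_0:=1/(5nW^2)$ restricts to a solution of the program.*

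*Proof.* Add a variable $\xi_0$ and the equation $\xi_0=1$, and replace $\beta$ by $\beta\xi_0$. Let $J=\lfloor\log_2W\rfloor+1$. For each variable $\xi_i=\xi_{i,0}$, introduce $\xi_{i,1},\dots,\xi_{i,J}$ and the equations

$$\xi_{i,j}-\xi_{i,j+1}-\xi_{i,j+1}=0.$$

Divide each original row by $2^J$, expand its coefficients in binary, and replace $2^{-j}\xi_i$ by $\xi_{i,j}$.

If all errors are at most $\eta_0$, induction gives $|\xi_{i,j}-2^{-j}\xi_i|\le\eta_0$. Each original row then has error at most $2W(n+1)\eta_0+W\eta_0\le1/W$. ∎

### 5.2. An Arc That Equates Two Commodities

The next lemma turns any semialgebraic failure of (2) into an approximate equality between two rescaled commodity flows. Its proof is in the Appendix.

**Lemma 9.** *Let $Z$ be a semialgebraic cost that violates the Jacobi condition, and put $C_2=C_0+3$. For every sufficiently small power of two $\delta$, we can compute the following in $\mathrm{polylog}(1/\delta)$ time: commodities $i\ne j$, a power of two $\varepsilon\ge\delta^{O(1)}$, a box $B$, a vector $t$, numbers $z_i,z_j$, and nonzero numbers $d_i,d_j$. The coordinates of the corners of $B$, the entries of $t$, and the four numbers are multiples of $\varepsilon$ of absolute value at most $\delta^{-O(1)}$.*

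*Moreover, there are reals $v$ and $\mu>0$, with $|v|,\mu,1/\mu\le\delta^{-O(1)}$, for which $V(x)=(Z(x)+t\cdot x-v)/\mu$ has the following properties.*

(A) *For each $\xi\in[0,1]$, some $x\in B$ has $x_i=z_i+d_i\xi$, $x_j=z_j+d_j\xi$, and $V(x)\le C_2$.*

(B) *Every $x$ within $\ell_\infty$-distance $\varepsilon$ of $B$ satisfies*

$$V(x)\ge\frac1\delta\left|\frac{x_i-z_i}{d_i}-\frac{x_j-z_j}{d_j}\right|-C_2.$$

### 5.3. The Dichotomy

**Theorem 2.** *Fix $K\ge2$ and a semialgebraic cost $Z$.*

(i) *If $Z$ satisfies the Jacobi condition, instances of $\mathrm{Flow}(Z)$ with $U=m^{O(1)}$ can be solved deterministically in $m^{1+o(1)}$ operations.*

(ii) *Otherwise, $\mathrm{Flow}(Z)$ is LP-hard.*

*Proof.* (i) Let $U'$ be a multiple of $U$ that is a sufficiently large polynomial in $mU$. Replace each arc by two arcs in series. The first has cost $w_aZ$, restricted to $[-U',U']^K$. The second has cost $t_a\cdot x$, restricted to the box $[l_a,u_a]$ widened by $1/U'$ on each side. These costs satisfy (2) and are $U'$-bounded, and the optimum does not increase.

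Apply Theorem 1 with $U'$, and output the flows on the first arcs. They differ from the flows on the second arcs by at most $1/U'$. All errors are consequently $O(mU/U')$, and hence at most $1/U$.

(ii) Take the unit system from Lemma 8 and the data from Lemma 9, with $\delta$ to be chosen below. Create a hub node and one node for each equation. For each occurrence $o$, create an arc $o^-\to o^+$ with weight 1, linear cost $t$, and bounds $B$.

All remaining arcs have cost zero. A commodity has bounds $[0,0]$ on such an arc unless the arc is declared open to it. Open commodities have bounds $[-U,U]$ unless stated otherwise.

- An arc $o^+\to o^-$ is open to the commodities other than $i$ and $j$.
- An arc $o^+\to(o')^-$ is open to commodity $j$, with flow between $z_j$ and $z_j+d_j$.
- For $o\in e$ with $\omega_o=1$, arcs $\text{hub}\to o^-$ and $o^+\to e$ are open to commodity $i$. If $\omega_o=-1$, use $e\to o^-$ and $o^+\to\text{hub}$ instead.

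At node $e$, require a net inflow of commodity $i$ equal to $z_i\sum_{o\in e}\omega_o+d_i\beta_e$. The hub supplies the balance, and all other demands vanish. The network has $5n$ arcs.

Write $V_o$ for the value of $V$ on $o^-\to o^+$. The objective equals $nv+\mu\sum_oV_o$. By (A), an exact solution of (9) gives a feasible flow with $\sum_oV_o\le C_2n$. Choose $U$ to be a power of two of size $(n/\delta)^{O(1)}$, large enough for Assumption 2 and for $1/U\le\min(\varepsilon,\mu)$.

Now consider any solution of the flow instance. On $o^-\to o^+$, define

$$X_o=(f^i-z_i)/d_i,\qquad Y_o=(f^j-z_j)/d_j.$$

We have $\sum_oV_o\le C_2n+1$, so (B) gives

$$\sum_o|X_o-Y_o|\le\delta(2C_2n+1).$$

Conservation and the bounds for commodity $j$ show that $Y_o$ is within $O(1/(U|d_j|))$ of both $Y_{o'}$ and the interval $[0,1]$. Conservation for commodity $i$ gives

$$\Big|\sum_{o\in e}\omega_oX_o-\beta_e\Big|=O\big(n/(U|d_i|)\big).$$

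Assign to each variable the value $Y_o$ at one of its occurrences, truncated to $[0,1]$. Each equation in (9) then has error at most

$$\delta(2C_2n+1)+n^2\delta^{-O(1)}/U.$$

This is at most $\eta_0$ if we first take $\delta$ to be a small constant multiple of $\eta_0/n$ and then enlarge $U$ polynomially. Lemma 8 completes the proof. ∎

**Comment 1.** Part (ii) uses the individual bounds (1c). Without them, a linear change of commodity coordinates can separate a coupled cost, as happens with the undirected capacity constraint $|x_1|+|x_2|\le1$ [20]. We do not classify that variant in general. For costs of the total flow, however, the next theorem dispenses with all individual data on the arcs.

### 5.4. Hardness Without Capacity Constraints

**Theorem 3.** *Let $\zeta:[0,\infty)\to\mathbb R\cup\{+\infty\}$ be convex. Suppose that it is twice continuously differentiable near a rational $F_0>0$ with $\zeta''(F_0)>0$. Then minimizing*

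$$\sum_a\zeta(f_a^1+f_a^2+f_a^3)$$

*over nonnegative flows, with one source and one sink per commodity and no capacities, is LP-hard even on acyclic networks. The same holds with two commodities if each arc has cost either $\zeta$ or zero.*

Here solutions are nonnegative and satisfy the cost and conservation tolerances of Assumption 2.

*Proof.* Scale the flows so that $F_0=1$, and start from (9). Give each occurrence two *channels*, $o$ and $\bar o$, with intended values $X_o=\xi[o]$ and $X_{\bar o}=1-\xi[o]$. We form three partitions of the $2n$ channels and assign an integer target to each class.

- For each equation $e$, one class of $\mathcal P$ contains $o$ for its positive occurrences and $\bar o$ for its negative ones. Its target is $\beta_e$ plus the number of negative occurrences. The other channels of $e$ form a second class. The two targets add up to the number of occurrences in $e$.
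- The classes of $\mathcal Q$ are the pairs $\{o,\bar o\}$, with target 1.
- The classes of $\mathcal Q'$ are the pairs $\{\bar o,o'\}$, with target 1.

A vector $X\in[0,1]^{2n}$ has the target sum on every class exactly when it comes from a solution of (9). In particular, the target $\tau_C$ of each class $C$ lies between 0 and $|C|$.

*The network.* There are six layers of nodes, numbered 0 to 5. Layer 0 contains the sources $S_1,S_2,S_3$, and layer 5 contains the sinks $T_1,T_2,T_3$. Each channel $h$ is an arc $h^-\to h^+$ from layer 2 to layer 3.

Layer 1 contains a node for each class $C$ of $\mathcal P$ or $\mathcal Q$, with an arc to $h^-$ for each $h\in C$. This node receives $\tau_C$ parallel arcs from $S_1$ if $C\in\mathcal P$, and from $S_2$ otherwise. It also receives $|C|-\tau_C$ arcs from $S_3$. Layer 4 is built symmetrically, using $\mathcal P$, $\mathcal Q'$, the nodes $h^+$, and the sinks.

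Finally, for each channel $h$, add a three-arc path from $h^-$ to $T_3$ and a three-arc path from $S_3$ to $h^+$, using new intermediate nodes. There are $6n$ arcs between any two consecutive layers, and each inner node has equal in-degree and out-degree. The demands are $n$, $n$, and $4n$.

*A flow from an exact solution.* Send $X_h$ units of commodity 1 through channel $h$, by way of its $\mathcal P$-classes. Send $1-X_h$ units of commodity 2 through it, by way of its $\mathcal Q$- and $\mathcal Q'$-classes. Spread the flow evenly over parallel arcs. Let commodity 3 fill every arc to total flow 1. The degree condition makes this flow feasible, and its cost is $30n\zeta(1)$.

*A solution from a flow.* Put $\epsilon=1/U$ and $\nu=\sqrt{n\epsilon}$. In any solution, the total flows $F_a$ between two consecutive layers sum to $6n+O(n\epsilon)$. For some constant $c>0$, convexity and the hypothesis give

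$$\zeta(F)\ge\zeta(1)+\zeta'(1)(F-1)+c\min\{(F-1)^2,|F-1|\}\qquad(F\ge0).$$

The cost is at most $30n\zeta(1)+\epsilon$. Summing over arcs therefore shows that $F_a=1+O(\nu)$ on every arc, provided $\nu$ is small.

Commodity $k$ carries only $O(n\epsilon)$ in total on arcs lying on no $S_k$–$T_k$ path. This follows from nonnegativity by summing conservation errors layer by layer, over the nodes not reachable from $S_k$ and over those that cannot reach $T_k$.

Let $X_h$ and $Y_h$ be the flows of commodities 1 and 2 on channel $h$. The arcs at the sources and sinks now give

$$\sum_{h\in C}X_h=\tau_C+O(n\nu)\quad(C\in\mathcal P),\qquad\sum_{h\in C}Y_h=1+O(\nu)\quad(C\in\mathcal Q\cup\mathcal Q').$$

We also have $X_h+Y_h\le1+O(\nu)$ and $\sum_h(X_h+Y_h)=2n+O(n\nu)$. Hence $X_h+Y_h=1+O(n\nu)$ for every channel, and $X$ meets all targets to within $O(n\nu)$.

The values $X_o$ belonging to one variable thus agree to within $O(n^2\nu)$. Choose one of them and truncate it to $[0,1]$. This solves (9) to within $O(n^3\nu)$, which is at most $\eta_0$ for a suitable $U=(nW)^{O(1)}$.

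*Two commodities.* Delete $S_3$, $T_3$, and the added paths. Give cost zero to the arcs between class nodes and channels. Each of the three remaining layers of costly arcs has $2n$ arcs and must carry $2n$ units, so the same argument applies. ∎

## 6. EXAMPLES

**Costs of the total flow.** A shared capacity on nonnegative flows violates (2): take $x$ inside the capacity facet and $h$ a small multiple of $e_1-e_2$. The same direction shows that a cost $\zeta(\sum_kx_k)$ violates (2) when $\zeta$ is not affine on the interior of its domain. Theorem 3 covers the test objective $\zeta(F)=F^2/2$ of [16], the quartic travel-time model, and the queueing delay $F/(d-F)$. In particular, minimizing the Beckmann potential [1] to high accuracy is LP-hard when every arc has latency $F$.

**Powers of norms.** Let $Z(x)=\|x\|_q^p$ with $1<p,q<\infty$. On the open orthant, its Hessian is a positive multiple of

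$$(q-1)D+(p-q)\frac{vv^T}{\|x\|_q^q},\qquad D=\operatorname{diag}(x_k^{q-2}),\quad v_k=x_k^{q-1}.$$

The matrix $vv^T/\|x\|_q^q$ lies between 0 and $D$. Thus (3) holds with $\theta=(\min\{p,q\}-1)/(\max\{p,q\}-1)$.

Substituting $(x_k^2+\epsilon)^{1/2}$ for $x_k$ rescales the Hessian diagonally and adds a nonnegative diagonal matrix. Letting $\epsilon\to0$ proves (2) on all of $\mathbb R^K$. For fixed $K$, Theorem 1 therefore covers the objectives of [8], and all other exponents $1<p,q<\infty$, with directions and individual bounds allowed. In contrast, for rational exponents, the cases $p=1<q$ and $q=1<p$ are LP-hard, because the Hessian is singular and has positive diagonal.

**A cost on which commodity-wise minimization fails.** Let $Z$ be the closure of $x_2^2/\sqrt{x_1}$ on the nonnegative quadrant. In the interior, $(\partial_{12}Z)^2=\frac23\,\partial_{11}Z\,\partial_{22}Z$, so (3) holds. Nevertheless, neither coordinate alone can improve $Z(x)+x_1-x_2$ at the origin, although this function is negative at $(s^{4/3},s)$ for small $s>0$. The tractable class thus contains problems on which even exact minimization over one commodity at a time stalls. The similar cost $x_2^2/x_1$ has a singular Hessian and is LP-hard.

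## 7. CONCLUSION

For a fixed number of commodities and a fixed semialgebraic cost, the Jacobi condition characterizes almost-linear solvability of (1a)–(1c) at inverse-polynomial accuracy, unless general linear programming also admits such an algorithm. Shared capacities are one way to violate the condition. A nonlinear dependence on the total flow is another, and it suffices by itself.

The algorithm is a theoretical one: its subpolynomial factor has an exponent that grows with $K$. We have not treated a growing number of commodities. We also leave open whether Theorem 3 holds for two commodities when all arcs have the same cost.

## APPENDIX

**Proof of Lemma 4.** Put $V(x)=c(x)/\mu-q\cdot x$. Its epigraph, truncated at a height $m^{O(1)}$, is a convex body with a membership test and known inner and outer balls of radii $m^{-O(1)}$ and $m^{O(1)}$.

In $\mathrm{polylog}(m)$ operations, the ellipsoid method [12, Chapter 4] finds an approximate minimizer and a number $v$ with $1\le v-\min V\le2$. Shrinking the known cube toward that minimizer locates a ball of radius $m^{-O(1)}$ in $S=\{V\le v\}$. The rounding algorithm of [12, Section 4.6] then supplies affine coordinates in which $S$ contains the unit ball and lies in a concentric ball of constant radius.

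In these coordinates, $V-\min V\le2$ on the unit ball. By convexity, $V(x)-\min V\ge|x|/C-C$ everywhere, for a constant $C$. Consequently, the mass of $e^{v-V}$ and the eigenvalues of its covariance lie between positive constants. Restricting to a cube of side $L=O(\log(1/\eta))$ changes the moments of order at most two by an arbitrarily small constant multiple of $\eta$.

Approximate these moments by Riemann sums of mesh $h$. The function $e^{v-V}$ is bounded, and is an integral of indicators of convex sets. The boundary of each such set meets $O((L/h)^{K-1})$ grid cells. The error is therefore $O(hL^{K+2})$. A mesh equal to a small constant multiple of $\eta^2$ suffices, and uses $\eta^{-O(1)}$ evaluations.

We obtain $\|\hat z-z\|_{\Gamma^{-1}}\le\eta$ and $(1-\eta)\Gamma\preceq\hat\Gamma\preceq(1+\eta)\Gamma$. These inequalities are affine invariant and imply the required coordinate estimates. ∎

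The proof of Lemma 9 rests on a converse to Lemma 5. If (2) fails, some level sets are arbitrarily thin in a direction oblique to the axes.

**Lemma 10.** *Suppose that a cost $Z$ violates the Jacobi condition. For every $\delta'\in(0,1)$, there are $R,\mu>0$, vectors $p,z$, a number $v$, and a positive definite matrix $H$ such that $V(x)=(Z(x)-p\cdot x-v)/\mu$ satisfies:*

(a) *If $\|x-z\|_H\le1$, then $x\in[-R,R]^K$ and $V(x)\le C_0$.*

(b) *If $x\in[-R,R]^K$, then $V(x)\ge\|x-z\|_H/C_0^2-C_0$.*

(c) $\det H\le\delta'\prod_kH_{kk}$.

*Proof.* For large $R$, let $c$ be the restriction of $Z$ to $[-R,R]^K$. Given $\mu$ and $p$, take $v=-c^*(p)$, $z=z(p/\mu)$, and $H=C_0^2\,\Gamma(p/\mu)^{-1}$. Fact 1 gives (a) and (b).

Suppose that (c) fails for all these choices. Put $\Delta=\operatorname{diag}(\Gamma^{-1})$. The matrix $\Delta^{-1/2}\Gamma^{-1}\Delta^{-1/2}$ has trace $K$ and determinant greater than $\delta'$. Its eigenvalues therefore lie in $[\theta,K]$, where $\theta=\delta'K^{1-K}$. For any $M>0$ and $\lambda=\mu/M$, it follows that

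$$\frac{\Delta^{-1}+\lambda I}{K}\preceq\Gamma+\lambda I\preceq\frac{\Delta^{-1}+\lambda I}{\theta}.$$

The function $\psi(p)=\mu\Psi(p/\mu)$ is smooth and strongly convex. Its conjugate $\psi^*$ is smooth on $\mathbb R^K$, with Hessian $\mu(\Gamma+\lambda I)^{-1}$ at the corresponding point. This Hessian lies between $\theta$ times and $K$ times a diagonal matrix, so it satisfies (3) with constant $\theta/K$. By Lemma 1, $\psi^*$ satisfies (2) with $\rho=\sqrt{\theta/K}$, independently of $R$, $M$, and $\mu$.

The maximizer defining $\psi^*(x)$ satisfies $x=z+p/M$, and hence stays bounded as $\mu\to0$. Lemma 2 therefore gives

$$\psi^*(x)\longrightarrow\min_{x'}\Big\{c(x')+\frac M2|x-x'|^2\Big\}.$$

As $M\to\infty$, the right side tends to $c(x)$, because $c$ is closed. As $R\to\infty$, $c(x)$ tends to $Z(x)$. Condition (2) survives each limit, which is a contradiction. ∎

**Proof of Lemma 9.** Apply Lemma 10 with $\delta'=(\delta/(4C_0^2))^{2K^2}$.

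*Selecting two commodities.* Let $H^{(i)}$ be the Schur complement obtained by eliminating coordinates $1,\dots,i-1$ from $H$. For $i<j$, put

$$r_{ij}=H^{(i)}_{ij}\Big/\sqrt{H^{(i)}_{ii}H^{(i)}_{jj}}.$$

Then $H^{(i+1)}_{jj}=(1-r_{ij}^2)H^{(i)}_{jj}$, so

$$\det H=\prod_jH^{(j)}_{jj}=\prod_jH_{jj}\prod_{i<j}(1-r_{ij}^2).$$

By (c), some pair $i<j$ has $1-r^2\le(\delta/(4C_0^2))^2$, where $r=r_{ij}$. Write $G=H^{(i)}$, and define

$$d_j=\frac1{2\sqrt{G_{jj}(1-r^2)}},\qquad d_i=-\frac{G_{ij}}{G_{ii}}\,d_j.$$

Let $t=-p$. Let $B$ be the box in which coordinates $1,\dots,i$ and $j$ range over $[-R,R]$, while every other coordinate is fixed at $z_k$.

Set $x_i=z_i+d_iX$ and $x_j=z_j+d_jY$, and hold the fixed coordinates at their values. Minimizing over the first $i-1$ coordinates, without bounds, and completing the square gives

$$\min\|x-z\|_H^2=\frac{r^2}{4(1-r^2)}(X-Y)^2+\frac{Y^2}4. \tag{10}$$

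If $X=Y\in[0,1]$, the minimizer has $\|x-z\|_H\le1/2$. Thus (a) gives (A) with constant $C_0$. Since $r^2\ge1/4$, the first coefficient in (10) is at least $C_0^4/\delta^2$. Thus (b) gives (B) on $B$, again with constant $C_0$.

*Polynomial bounds.* All the preceding requirements are first-order statements with rational coefficients. By definable choice for real closed fields [11], the parameters can be chosen as fixed semialgebraic functions of $\delta$, defined over the rationals. The indices $i,j$ are then constant for small $\delta$.

A semialgebraic function of one variable grows at most polynomially as its argument tends to zero [2, Section 2.6]. Hence $R$, $\mu^{\pm1}$, $p$, $v$, $z$, $H^{\pm1}$, $d_i^{\pm1}$, and $d_j^{\pm1}$ are bounded in norm by $\delta^{-O(1)}$. The graphs of these functions have fixed polynomial descriptions. Root isolation therefore evaluates them to $O(\log(1/\delta))$ bits in $\mathrm{polylog}(1/\delta)$ time.

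*Rounding.* Let $\varepsilon$ be a sufficiently high fixed power of $\delta$. Round $z,t,d_i,d_j$ to multiples of $\varepsilon$. In the definition of $B$, replace $R$ by a multiple of $\varepsilon$ in $[R-3\varepsilon,R-\varepsilon]$. Below, norms and (a)–(b) refer to the unrounded parameters.

The points used for (A) move by $O(\varepsilon)$, so they still satisfy $\|x-z\|_H\le3/4$. Around each of them, the ellipsoid in (a) contains a Euclidean ball of radius at least $3\varepsilon$. They therefore lie in the rounded box. Rounding $t$ changes $V$ by at most 1 on $[-R,R]^K$, which proves (A).

A point within $\varepsilon$ of the rounded box lies in $[-R,R]^K$, so (b) applies to it. Its fixed coordinates are within $2\varepsilon$ of their unrounded values. This discrepancy, the rounding of $t$, and the rounding of $z_i,z_j,d_i,d_j$ each weaken the inequality in (B) by at most 1. Hence (B) holds with $C_2=C_0+3$. ∎
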